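# Minimax Self-Normalized Regret: Application to Stochastic Online Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wintenberger's scale-free BOA algorithm bounds the regret against each of $K$ experts by a multiple of the square root of that expert's cumulative squared excess losses, with no additive range term. We determine the smallest possible multiple. Over arbitrary loss sequences of length $T$ it equals $(1+o(1))(2(K-1)T)^{1/4}$ as $T/K\to\infty$, so it is polynomial in $T$ even for two experts. If each expert's excess losses are at most $\rho\ge K$ times the first non-zero one in absolute value, its square is of order $\min\{T,\sqrt{KT},K\log\rho/\log(K\log\rho)+\log\log T\}$. A single parameter-free algorithm attains both rates. For a fixed number of experts, under stochastic exp-concavity and a sub-gaussian moment condition, it reduces the $O((\log\log T)^2)$ stochastic regret bound of scale-free BOA to $O(\log\log T)$.

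**Keywords:** Expert advice, scale-free algorithms, second-order bounds, minimax lower bounds

## 1 Introduction

We study the aggregation of $K$ experts when nothing is known about the size of their losses. At step $t$ an algorithm chooses a probability vector $\pi_t$ and then observes $\ell_t\in\mathbb R^K$. The excess loss, the regret and the quadratic variation relative to expert $i$ are
$$r_{t,i}=\pi_t^\top\ell_t-\ell_{t,i},\qquad R_{T,i}=\sum_{t=1}^Tr_{t,i},\qquad V_{T,i}=\sum_{t=1}^Tr_{t,i}^2 .$$
Let $M_{T,i}=\max_{t\le T}|r_{t,i}|$, and let $m_i$ be the first non-zero value of $|r_{t,i}|$.

Up to logarithmic factors, the usual second-order bounds read $R_{T,i}\lesssim\sqrt{V_{T,i}}+\max_jM_{T,j}$. A single large loss of an irrelevant expert ruins such a bound. Theorem 7 of Wintenberger (2022) removes the additive term. With a uniform prior, it gives
$$R_{T,i}\le O(\Lambda_T+\log\log T)\sqrt{V_{T,i}},\qquad \Lambda_T=\sum_{j=1}^K\log\big(eM_{T,j}^2/m_j^2\big),\tag{1}$$
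for a scale-free version of Bernstein Online Aggregation (BOA). This inequality drives the aggregation results of that paper in unbounded environments.

The factor in (1) is unusual. It is at least linear in $K$, and the ratios it contains can be arbitrarily large. One might hope to replace it by a power of $\log(KT)$. We show that this is impossible and find the best replacement.

**Related works.** Bounds in terms of $V_{T,i}$ are due to Gaillard et al. (2014), Koolen and van Erven (2015) and Wintenberger (2017). An unknown range is handled by Cutkosky (2019), Mhammedi et al. (2019), Chen et al. (2021) and Orseau and Hutter (2021), at the price of an additive range term.

After (1), the closest work is Moulin et al. (2025). They point out the difficulty of controlling $M_{T,j}/m_j$, and prove a range-free bound of order
$$\Big(\log(KT)\Big(V_{T,i}+\sum_{t\le T}\sum_j\pi_{t,j}r_{t,j}^2\Big)\Big)^{1/2}.$$
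The double sum involves all the experts, and our lower bound shows that it cannot be deleted. Shibukawa and Ito (2026) study minimax rates under moment assumptions. Orabona (2026) removes the iterated logarithm from a Squint-type bound expressed in terms of $T$ instead of $V_{T,i}$. Cutkosky and Boahen (2017) and Mhammedi and Koolen (2020) prove impossibility results for an unknown scale on unbounded domains, whereas our domain is the simplex. We know of no earlier determination of the optimal factor in (1).

**Our contributions.** Section 3 constructs an environment in which every algorithm suffers a factor $(1-o(1))(2(K-1)T)^{1/4}$ when $T/K\to\infty$. A variant with bounded ratios shows that both the sum over the experts and the dependence on the ratios in (1) are necessary.

Section 4 gives an algorithm that matches the first bound, including its constant. The same algorithm improves the factor in (1) to
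$$O\Big(\sqrt{\Lambda_T/\log\Lambda_T+\log\log T}\Big).$$
Together, its two guarantees are minimax optimal up to universal constants for every $K$, every $T$ and every bound $\rho\ge K$ on the ratios. Section 5 applies the algorithm to stochastic online aggregation.

## 2 Preliminaries and assumptions

Throughout, $K\ge2$, and $c,C$ are positive universal constants whose values may change. We set $0/0=0$, except that $M_{T,i}/m_i=1$ as long as all excess losses of expert $i$ vanish. We write
$$\rho_T=\max_iM_{T,i}/m_i,\qquad \Lambda_{T,i}=\log(eM_{T,i}^2/m_i^2).$$
Then $\Lambda_T=\sum_i\Lambda_{T,i}$ is non-decreasing in $T$ and at least $K$.

**Definition 1.** The squared self-normalized regret is
$$Z_T=\max_iZ_{T,i},\qquad Z_{T,i}=(R_{T,i})_+^2/V_{T,i}.$$
For $1\le\rho\le\infty$, the minimax value $Z^*(K,T,\rho)$ is the infimum over algorithms of the supremum of $Z_T$ over the loss sequences on which $\rho_T\le\rho$.

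Thus $\sqrt{Z^*}$ is the best factor in a bound of the form (1). Since $M_{T,i}\le\sqrt{V_{T,i}}$, a bound $R_{T,i}\le A\sqrt{V_{T,i}}+BM_{T,i}$ involving the competitor's own range also requires $A+B\ge\sqrt{Z^*}$.

Any vector $r_t$ with $\pi_t^\top r_t=0$ is the vector of excess losses of $\ell_{t,i}=1/2-r_{t,i}$. We therefore describe environments directly through $r_t$. Algorithms are deterministic, but our lower bounds also hold for every realization of a randomized algorithm whose weights are seen by the environment. No probabilistic assumption is made before Section 5.

The next proposition describes one step for one expert. Primes denote updated values, so that $R'=R+r$ and $V'=V+r^2$. We put $\eta=R_+/V$ and $y=\eta r$.

**Proposition 1.** *We always have $Z'\le Z+1$. If $Z>0$, then*
$$\frac{r^2}{V}=\frac{y^2}{Z},\qquad Z'=\frac{(Z+y)_+^2}{Z+y^2}.\tag{2}$$
*If moreover $8\le w\le Z$ and $y\ge-w/8$, then*
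$$\exp\big((Z'-Z)/w\big)\le1+\min\{2y/w,\,1/4\}.\tag{3}$$

**Proof.** The Cauchy–Schwarz inequality gives $R'\le\sqrt{ZV}+|r|\le\sqrt{(Z+1)V'}$. The identities (2) follow by substituting $r=yV/R$.

If $y>w/8$, then (3) follows from $e^{1/8}\le5/4$. If $|y|\le w/8$, then $Z-1+2y\ge5Z/8$ and $Z+y^2\le9Zw/64$. Hence
$$Z'-Z=2y-y^2\,\frac{Z-1+2y}{Z+y^2}\le2y-\frac{4y^2}{w}\le w\log(1+2y/w),$$
because $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. $\square$

In particular, $Z_T\le T$ for every algorithm. For short horizons this cannot be improved.

**Example 1.** At each step $t\le K-1$, eliminate a surviving expert $s$ of largest weight. Give $r_{t,i}=1$ to the other survivors and $0$ to the experts eliminated earlier. Choose $r_{t,s}\in[-(K-1),0]$ so that $\pi_t^\top r_t=0$. After step $K-1$, use $r_t=0$. Then $\rho_T\le K$, and a survivor has $R_{T,i}=V_{T,i}=\min\{T,K-1\}$. Therefore
$$Z^*(K,T,\rho)\ge\min\{T,K-1\},\qquad\rho\ge K.\tag{4}$$

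## 3 Every algorithm suffers a polynomial self-normalized regret

### 3.1 Reviving the eliminated experts

Example 1 stops when it runs out of experts. However, an eliminated expert can be restarted on a larger scale, on which its past is negligible. The algorithm then faces a dilemma. If it ignores the restarted expert, that expert's $Z_{t,i}$ grows by about one per step and catches up with the largest one. If it gives the expert a noticeable weight, the environment eliminates the expert again, and the largest $Z_{t,i}$ gains about one.

At level $z$, each of the $K-1$ trailing experts creates this dilemma every $z$ steps. This suggests $dz/dt=(K-1)/z$. The following theorem, proved in Appendix A.1, confirms it.

**Theorem 2.** *Fix $T\ge1$ and any algorithm.*

*(a) There is a sequence of losses in $[0,1]^K$ on which*
$$Z_T\ge\sqrt{2(K-1)T}-2K-6 .$$

*(b) For every integer $k\ge1$, there is a sequence of losses in $[0,1]^K$ on which*
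$$\rho_T\le(2KT)^k\qquad\text{and}\qquad Z_T\ge\tfrac12\min\{kK,\sqrt{KT}\}-K-6 .$$

### 3.2 The iterated logarithm

The term $\log\log T$ has a different origin and remains when all the ratios equal one. The next statement is a finite-horizon form of the lower half of the law of the iterated logarithm, and we claim no novelty for this phenomenon. Appendix A.2 gives a short proof by the method of mixtures (Robbins, 1970).

**Proposition 3.** *For $T\ge3$ and any algorithm, there is a sequence of losses in $[0,1]^K$ on which $\rho_T=1$ and $Z_T\ge\frac12\log\log T-2$.*

## 4 Thresholded aggregation achieves the minimax rate

### 4.1 The algorithm

Any positive weight, however small, lets the environment raise the $Z_{t,i}$ of all the other experts by one. We do not try to prevent these events, which we call shocks. Instead, we give weight only to the experts whose $Z_{t,i}$ exceeds a threshold, and we raise the threshold by one after each shock. The expert that causes a shock falls far below the threshold and needs a long time to return.

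---

**Algorithm 1:** Thresholded Online Aggregation

**Initialization:** $R_{0,i}=V_{0,i}=0$ for all $i$, and $N_0=0$.

For each step $t\ge1$:

**Tune:**
$$b_t=N_{t-1}+27,\qquad\varepsilon_t=\frac1{\log(et)},\qquad\theta_t=b_t+8\log\frac1{\varepsilon_t},\qquad W_t=\theta_t^{2/3}.$$

**Predict:** Let $w_{t,i}=8$ if $Z_{t-1,i}<\theta_t$, and $w_{t,i}=W_t$ otherwise. Compute
$$\eta_{t,i}=\frac{(R_{t-1,i})_+}{V_{t-1,i}},\qquad E_{t,i}=\exp\Big(\frac{Z_{t-1,i}-\theta_t}{w_{t,i}}\Big),\qquad a_{t,i}=\frac{\eta_{t,i}}{w_{t,i}}\Big(E_{t,i}-\frac{\varepsilon_t^2}{E_{t,i}}\Big)_+ .$$
Choose $\pi_t$ proportional to $a_t$, or uniform if $a_t=0$.

**Recursion:** Observe $\ell_t$ and update $R_t$ and $V_t$. Step $t$ is a *shock* if some $i$ satisfies $a_{t,i}>0$ and $\eta_{t,i}r_{t,i}<-W_t/8$. Set $N_t=N_{t-1}+1$ after a shock, and $N_t=N_{t-1}$ otherwise.

---

We call expert $i$ *active* at step $t$ if $a_{t,i}>0$, which is equivalent to $Z_{t-1,i}>b_t$. The algorithm takes $O(K)$ operations per step and needs neither $T$ nor $\rho$. Its weights do not change when all losses are multiplied by the same positive number.

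Potentials that are exponential in a squared normalized regret, with zero weight on poor experts, go back to NormalHedge (Chaudhuri et al., 2009) and AdaNormalHedge (Luo and Schapire, 2015). We add the moving threshold and the two temperatures. The temperature $W_t$ ensures that only very large steps count as shocks. The temperature $8$ keeps the cost of small fluctuations at $\log\log T$.

**Proposition 4.** *Let $H_T=\min\{\Lambda_T,KT\}$. On every loss sequence and for every $T\ge1$, Algorithm 1 satisfies*
$$Z_T\le\theta_{T+1}+\theta_{T+1}^{2/3}\log\big(\theta_{T+1}^3H_T\big).$$

The proof is in Appendix A.3.

### 4.2 The minimax rate

It remains to count the shocks. Each one costs the expert that causes it a long inactive period, and also multiplies its quadratic variation by a large factor. These two costs give the following two bounds, proved in Appendix A.4.

**Theorem 5.** *On every loss sequence and for every $T\ge1$, Algorithm 1 satisfies both*
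$$Z_T\le\sqrt{2(K-1)T}+2K+C(KT)^{1/3}\log(KT)\tag{5}$$
*and*
$$Z_T\le C\Big(\frac{\Lambda_T}{\log\Lambda_T}+\log\log(T+2)\Big).\tag{6}$$

In this notation, (1) reads $Z_T=O((\Lambda_T+\log\log T)^2)$. Each bound is evaluated on the excess losses of its own algorithm. The journal version (Wintenberger, 2024) restricts the sum in $\Lambda_T$ to the experts that have made a large normalized step. That refinement can be better than (6) on particular sequences, but it is subject to the same worst-case lower bounds.

Combining Sections 3 and 4 gives our main result, proved in Appendix A.5.

**Theorem 6.** *As $T/K\to\infty$, uniformly in $K\ge2$,*
$$Z^*(K,T,\infty)=(1+o(1))\sqrt{2(K-1)T}.$$
*For all $K\ge2$, $T\ge1$ and $K\le\rho<\infty$, up to universal constant factors,*
$$Z^*(K,T,\rho)\asymp\min\Big\{T,\ \sqrt{KT},\ \frac{K\log\rho}{\log(K\log\rho)}+\log\log(T+2)\Big\}.$$
*Algorithm 1 attains both rates.*

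## 5 Thresholded aggregation for Stochastic Online Aggregation

We now take the setting of Wintenberger (2022, Section 4). Let $(\mathcal F_t)$ be a filtration, and let $f_t$ be adapted, continuously differentiable random losses on a convex body. Their conditional risks are $L_t=\mathbb E_{t-1}[f_t]$, with $\nabla L_t=\mathbb E_{t-1}[\nabla f_t]$.

Predictable experts $x_t^{(i)}$ are aggregated into $\widehat x_t=\sum_i\pi_{t,i}x_t^{(i)}$. We run Algorithm 1 on $\ell_{t,i}=\nabla f_t(\widehat x_t)^\top x_t^{(i)}$. We use the stochastic exp-concavity and moment conditions of that paper in the following form.

**(H2)** For some $\alpha>0$, almost surely, for all $t$, $x$ and $x'$,
$$L_t(x')-L_t(x)\le\nabla L_t(x')^\top(x'-x)-\tfrac\alpha2\,\mathbb E_{t-1}\big[(\nabla f_t(x')^\top(x'-x))^2\big].$$

**(H3)** For some $G>0$, almost surely, for all $t$, $i$ and $k\ge1$,
$$\mathbb E_{t-1}[r_{t,i}^{2k}]\le k!\,G^{2(k-1)}\mathbb E_{t-1}[r_{t,i}^2],\qquad\mathbb E_{t-1}[r_{t,i}^2]\le G^2 .$$

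**Corollary 7.** *Assume (H2) and (H3), and fix $i$. With probability at least $1-2\delta$, for all $T\ge1$,*
$$\sum_{t=1}^T\big(L_t(\widehat x_t)-L_t(x_t^{(i)})\big)\le\frac C\alpha\Big(\frac{\Lambda_T}{\log\Lambda_T}+\log\log(T+2)\Big)+\Big(\frac{2\alpha G^2}5+\frac{10}\alpha\Big)\log\frac1\delta .$$
*For fixed $K$, we have $\Lambda_T/\log\Lambda_T=o(\log\log T)$ almost surely.*

**Proof.** Put $U_T=\sum_{t\le T}\mathbb E_{t-1}[r_{t,i}^2]$ and fix $\lambda>0$. By Proposition 3 and inequality (7) of Wintenberger (2022), each of the following holds for all $T$ with probability at least $1-\delta$:
$$\sum_{t\le T}\big(L_t(\widehat x_t)-L_t(x_t^{(i)})\big)\le R_{T,i}+\frac\lambda2V_{T,i}+\frac{\lambda-\alpha}2U_T+\frac2\lambda\log\frac1\delta,$$
$$V_{T,i}\le2U_T+2G^2\log\frac1\delta .$$
We also have $R_{T,i}\le\sqrt{Z_TV_{T,i}}\le\lambda V_{T,i}/2+Z_T/(2\lambda)$. With $\lambda=\alpha/5$ the terms in $U_T$ cancel, and (6) gives the bound.

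By (H3), $\mathbb E[\exp(r_{t,j}^2/(2G^2))]\le2$. The Borel–Cantelli lemma gives $M_{T,j}^2=O(\log T)$ almost surely for each $j$. Hence $\Lambda_T=O(\log\log T)$, which proves the last claim. $\square$

For fixed $K$, the leading term is therefore $C\alpha^{-1}\log\log T$, with a universal $C$. The leading term in Theorem 8 of Wintenberger (2022) is of order $K^2\alpha^{-1}(\log\log T)^2$.

## 6 Conclusion and future works

A second-order regret bound with no range term has an unavoidable price. The factor in the bound of scale-free BOA can be reduced to roughly its square root. Without a restriction on the ratios, the best factor is asymptotically $(2(K-1)T)^{1/4}$.

Two questions are not treated here. We have not determined $Z^*(K,T,\rho)$ for $\rho<K$. Also, our lower bounds concern the deterministic quantity $Z_T$, and they do not show that the stochastic bound of Corollary 7 is optimal.

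## A Appendix

### A.1 Proof of Theorem 2

**The environment.** Fix $k\in\{1,2,\dots\}\cup\{\infty\}$ and put $F=2KT$. Each expert has a counter $c_i$, initially $0$, and a unit $u_i$, initially $F^{-T}/2$. All experts are initially *live*. A retired expert receives $r_{t,i}=0$. If only one live expert remains, we use $r_t=0$ until the end.

Otherwise, given $\pi_t$, the *leader* $i^*$ is a live expert with the largest counter. Ties are broken in favour of the smallest $\pi_{t,i}u_i$. The *rival* $j$ maximizes $\pi_{t,i}u_i$ among the other live experts. Exactly one expert $s$ is *skipped*:

- If $\pi_{t,j}u_j\le\pi_{t,i^*}u_{i^*}/(KT)$, the step is a *stall* and $s=i^*$.
- Otherwise, the step is a *hit* and $s=j$.

Every live $i\ne s$ receives $r_{t,i}=u_i$, and its counter increases by one. The skipped expert receives
$$r_{t,s}=-\sum_{i\ne s,\ i\text{ live}}\pi_{t,i}u_i\big/\pi_{t,s}.$$
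The denominator vanishes only when all live weights vanish, and then $r_{t,s}=0$. In every case $\pi_t^\top r_t=0$.

After a hit, we reset $c_j$ to $0$ and replace $u_j$ by $S_j=\sum_{\tau\le t}|r_{\tau,j}|$, unless $S_j=0$. An expert retires after its $k$-th hit.

Let $c^*$ be the largest live counter. It never decreases, and it increases by one at every hit. By the tie-breaking rule, the first step is a hit.

**Sizes of the excess losses.** The choice of the rival gives $|r_{t,s}|\le u_s/T$ at a stall and $|r_{t,s}|\le(KT+K-2)u_s$ at a hit.

Divide the history of an expert into runs, each ending with a hit on that expert or at time $T$. Its unit $u$ is constant during a run, and $S_i\le u$ at the start of the run. Throughout the run,
$$S_i\le u+(T-1)u+(KT+K-2)u\le Fu.$$
There are at most $T$ runs, so $|r_{t,i}|\le1/2$ and the losses lie in $[0,1]$.

A stalled leader has a positive counter, so it has already received a non-zero excess loss. The first non-zero excess loss of an expert therefore either equals its current unit, or comes from a hit and sets its next unit. An expert has at most $k$ runs before retiring. Thus $M_{T,i}\le S_i\le F^km_i$, that is, $\rho_T\le F^k$.

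**From counters to regret.** Consider a live expert with final counter $c^*$ and unit $u$. Its current run contains $c^*$ excess losses equal to $u$. Its stalls in this run have total absolute value at most $u$, and so does its history before the run. Hence
$$R_{T,i}\ge(c^*-2)u,\qquad V_{T,i}\le(c^*+2)u^2.$$
Since $(c^*-2)^2\ge(c^*-6)(c^*+2)$, we obtain
$$Z_T\ge c^*-6.\tag{7}$$

**Growth of the counters.** Suppose that at least $\kappa+1\ge2$ experts stay live until the end. We claim that $c^*\ge n\kappa$ after $\kappa n(n+1)/2$ steps, whenever this number of steps is at most $T$.

By induction, it suffices to consider a window of $n\kappa$ steps that starts with $c^*\ge(n-1)\kappa$. Suppose that it ends with $c^*<n\kappa$. Call a step *rising* if it increases $c^*$. The window contains at most $\kappa-1$ rising steps. A non-rising step is a stall in which the skipped expert is the only holder of the largest counter.

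Each of the $\kappa+1$ experts is skipped in the window, since otherwise its counter would reach $n\kappa$. At most $\kappa-1$ of them are skipped in rising steps. So there are two experts $i\ne i'$ that are skipped in the window, but only in non-rising steps. Say that $i$ is skipped at step $t$ and $i'$ at step $t'>t$.

From step $t$ to the end of the window, $i$ holds the largest counter: it advances in every rising step, and no counter is reset in a non-rising step. But $i'$ must be the only holder of the largest counter at the start of step $t'$. This contradiction proves the claim.

The largest $n\ge0$ with $\kappa n(n+1)/2\le T$ satisfies $n+3/2>\sqrt{2T/\kappa}$. At time $T$ we therefore have
$$c^*\ge\sqrt{2\kappa T}-3\kappa/2.\tag{8}$$

**Conclusion.** For (a), take $k=\infty$ and $\kappa=K-1$ in (7) and (8).

For (b), take $\kappa=\lfloor K/2\rfloor\ge K/3$. If at least $\kappa+1$ experts stay live, then (8) gives $c^*\ge\frac12\sqrt{KT}-K$. Otherwise at least $K/2$ experts have retired. There have then been at least $kK/2$ hits, so $c^*\ge kK/2$. In both cases (7) concludes the proof. $\square$

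### A.2 Proof of Proposition 3

Only experts 1 and 2 receive non-zero excess losses. Start with $u_1=u_2=1/2$. At each step choose $(d_1,d_2)$ such that $\pi_{t,1}d_1+\pi_{t,2}d_2=0$ and $\max_i|d_i|/u_i=1$. The first time that $d_i\ne0$, replace $u_i$ by $|d_i|$ permanently. We play $(r_{t,1},r_{t,2})=\pm(d_1,d_2)$, so $\rho_T=1$.

Write $\widetilde R_i=R_{t,i}/u_i$ and $\widetilde V_i=V_{t,i}/u_i^2$. With $J=\lceil\log_4(T/2)\rceil$, define
$$\Psi_t=\sum_{i=1}^2\sum_{k=0}^{J-1}\exp\big(2^{-k}\widetilde R_i-4^{-k}\widetilde V_i/4\big).$$
A unit changes only while $R_{t,i}=V_{t,i}=0$, so the change does not affect $\Psi$. Averaging over the two signs multiplies each term by $\cosh(v)e^{-v^2/4}$ for some $|v|\le1$, and this factor is at least one. We can therefore choose the signs so that $\Psi_T\ge\Psi_0=2J$.

At time $T$, put $v=2^{-k}\widetilde V_i^{1/2}$. The corresponding term is at most $\exp(v\sqrt{Z_T}-v^2/4)$. This is at most $1+ve^{\sqrt{Z_T}}$ if $v\le1$, and at most $e^{2Z_T}e^{-v^2/8}$ if $v>1$.

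For each expert, the values of $v$ form a geometric sequence of ratio 2. Its terms with $v\le1$ thus sum to at most $J+2e^{\sqrt{Z_T}}$, and its other terms sum to at most $2e^{2Z_T}$. Since $\widetilde V_1+\widetilde V_2\ge T$, one of the two experts has only terms with $v>1$. Hence
$$2J\le J+2e^{\sqrt{Z_T}}+4e^{2Z_T}\le J+7e^{2Z_T},$$
where we used $\sqrt z\le2z+1/8$. Finally, $\frac12\log(J/7)\ge\frac12\log\log T-2$ for $T\ge3$. $\square$

### A.3 Proof of Proposition 4

Note that $9\le W_t\le\theta_t$. Define
$$g_t(z)=\exp\Big(\min\Big\{\frac{z-\theta_t}8,\frac{z-\theta_t}{W_t}\Big\}\Big),\qquad h_\varepsilon(E)=\frac{(E-\varepsilon)_+^2}E,\qquad\varphi_t=h_{\varepsilon_t}\circ g_t .$$
Then $E_{t,i}=g_t(Z_{t-1,i})$. The function $\varphi_t$ is non-decreasing and vanishes on $[0,b_t]$. The function $h_\varepsilon$ is continuously differentiable, and
$$h_\varepsilon'(E)=\Big(1-\frac{\varepsilon^2}{E^2}\Big)_+,\qquad h_\varepsilon''(E)\le\frac{2\varepsilon^2}{E^3}\ \text{ a.e.},\qquad|\partial_\varepsilon h_\varepsilon|\le2,\qquad h_\varepsilon(E)\ge E-2\varepsilon .$$

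**A step without a shock.** Put $\nu_{t,i}=r_{t,i}^2/V_{t,i}\in[0,1]$. Let $\chi_{t,i}$ be the indicator of the event that $b_t<Z_{t-1,i}<\theta_t$ and $\eta_{t,i}r_{t,i}<-1$. We claim that, if step $t$ is not a shock,
$$\varphi_t(Z_{t,i})\le\varphi_t(Z_{t-1,i})+2a_{t,i}r_{t,i}+\theta_t\varepsilon_t\nu_{t,i}+W_t\chi_{t,i}.\tag{9}$$
We drop the indices and use the notation of Proposition 1.

*Case 1: $Z\le b-1$.* Then $Z'\le b$ and $a=0$, so (9) is immediate.

*Case 2: $Z>b-1$ and $y\ge-w/8$.* Here $8\le w\le Z$. Put $\xi=\min\{2y/w,1/4\}\in[-1/4,1/4]$. At the point $Z$, the minimum defining $g$ is attained by the affine function of slope $1/w$. Together with (3), this gives
$$g(Z')\le Ee^{(Z'-Z)/w}\le E(1+\xi).$$
Taylor's formula then yields
$$\varphi(Z')\le\varphi(Z)+Eh_\varepsilon'(E)\,\xi+\frac{64}{27}\frac{\varepsilon^2\xi^2}E .$$
The middle term is at most $2ar$. For the last term, (2) gives $\nu=y^2/(Z+y^2)$, so that
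$$16\xi^2\le\min\{y^2,1\}\le(Z+1)\nu .$$
Moreover, $\varepsilon(Z+1)/E\le e^{1/8}(\theta+1)$. For $Z<\theta$, this follows from $E\ge g(b-1)=\varepsilon e^{-1/8}$. For $Z\ge\theta$, it follows from $\varepsilon\le1$ and $E\ge1+(Z-\theta)/W\ge(Z+1)/(\theta+1)$. The last term is therefore at most $\frac4{27}e^{1/8}(\theta+1)\varepsilon\nu\le\theta\varepsilon\nu$.

*Case 3: $Z>b-1$ and $y<-w/8$.* Now $r<0$, so $\varphi(Z')\le\varphi(Z)$. If $Z\le b$, then $a=0$ and (9) holds. If $Z>b$, the absence of a shock gives $y\ge-W/8$. This forces $w=8$, and hence $Z<\theta$, $E<1$ and $\chi=1$. Then $-2ar\le2|y|/8\le W$, which proves (9).

**Summation.** Let $\Phi_t=\sum_i\varphi_{t+1}(Z_{t,i})$, so that $\Phi_0=0$. The sequences $\theta_t$ and $W_t$ are non-decreasing. Hence $g_{t+1}\le g_t$ and
$$\varphi_{t+1}\le\varphi_t+2(\varepsilon_t-\varepsilon_{t+1}).$$
At a shock we have $\theta_{t+1}\ge\theta_t+1$ and $Z_{t,i}\le Z_{t-1,i}+1$. Thus $g_{t+1}(Z_{t,i})\le g_t(Z_{t-1,i})$, and
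$$\Phi_t\le\Phi_{t-1}+2K(\varepsilon_t-\varepsilon_{t+1}).$$
At the other steps we sum (9) over $i$ and use $\sum_ia_{t,i}r_{t,i}=0$. Writing $\theta=\theta_{T+1}$, we obtain
$$\Phi_T\le2K+\theta\sum_{i}\sum_{t\le T}\varepsilon_t\nu_{t,i}+\theta^{2/3}\sum_{i}\sum_{t\le T}\chi_{t,i}.\tag{10}$$

**The two sums.** Both double sums are at most $KT$. We now bound them in terms of $\Lambda_T$.

The first non-zero $\nu_{t,i}$ equals one, and each later one is at most $\log(V_{t,i}/V_{t-1,i})$. Since $V_{t,i}\le tM_{T,i}^2$, we have $\sum_{\tau\le t}\nu_{\tau,i}\le\Lambda_{T,i}+\log t$ for $t\le T$. Summation by parts gives
$$\sum_{t\le T}\varepsilon_t\nu_{t,i}\le\Lambda_{T,i}+\sum_{t=2}^T\frac{\log t-\log(t-1)}{1+\log t}\le\Lambda_{T,i}+\log\log(eT)\le\Lambda_{T,i}+\theta .$$

If $\chi_{t,i}=1$, then (2) gives $r_{t,i}^2>V_{t-1,i}/\theta$. Such a step multiplies the quadratic variation by at least $1+1/\theta$. The variation is at least $m_i^2$ before the step and at most $(\theta+1)M_{T,i}^2$ after it. Therefore
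$$\sum_{t\le T}\chi_{t,i}\le(\theta+1)\log\big((\theta+1)M_{T,i}^2/m_i^2\big)\le\theta^2\Lambda_{T,i}.$$

Since $\theta\ge27$ and $H_T\ge K$, inequality (10) gives $\Phi_T\le\theta^3H_T/2$. Hence $g_{T+1}(Z_{T,i})\le\Phi_T+2\le\theta^3H_T$ for every $i$. If $Z_{T,i}\ge\theta$, taking logarithms gives the stated bound. Otherwise the bound is trivial. $\square$

### A.4 Proof of Theorem 5

Put $N=N_T$, $\theta=\theta_{T+1}$ and $A=\log(\theta^3H_T)$. Then
$$\theta\le N+35+8\log\log(T+2).\tag{11}$$
Let $t_1<\dots<t_N$ be the times of the shocks. For each $n$, choose one expert $j_n$ that satisfies the shock condition at time $t_n$.

Fix $n$, and write $t=t_n\ge2$ and $j=j_n$. Proposition 4 at time $t-1$ gives $Z_{t-1,j}\le W_t(\theta_t^{1/3}+A)$. We also have $\theta_t\ge n$ and $\eta_{t,j}r_{t,j}<-W_t/8$. The identities (2) therefore give
$$Z_{t,j}\le D:=\big\lceil64(\theta^{1/3}+A)^2\big\rceil,\qquad\frac{r_{t,j}^2}{V_{t-1,j}}\ge\frac{n^{2/3}}{64(n^{1/3}+A)} .\tag{12}$$

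**Proof of (5).** For $n>D$, let $I_n=\{t_n+1,\dots,t_n+n-D\}$. After time $t_n$ the threshold $b_t$ exceeds $n$, while $Z_{t,j_n}$ starts from at most $D$ and gains at most one per step. So $j_n$ is inactive at every step of $I_n$ up to time $T$. In particular, intervals attached to the same expert are disjoint.

No integer belongs to $K$ of these intervals. Otherwise they would be attached to $K$ distinct experts. At the last of the corresponding shocks, $K-1$ of these experts would be inactive. The remaining one would have weight one, and hence zero excess loss. This contradicts the shock condition.

With $P=(N-D)_+$, all the intervals lie in $\{1,\dots,T+P\}$. Hence
$$P^2/2\le\sum_{D<n\le N}|I_n|\le(K-1)(T+P).$$
Solving this inequality gives
$$N\le D+\sqrt{2(K-1)T}+2(K-1).\tag{13}$$

If $T<K$, then (5) follows from $Z_T\le T$. Suppose that $T\ge K$. From $N\le T$ and (11) we get $A\le C\log(KT)$, and thus $D\le C(\theta^{2/3}+\log^2(KT))$. By (11) and (13),
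$$\theta\le\sqrt{2(K-1)T}+2K+C\theta^{2/3}+C\log^2(KT).$$
This implies first $\theta\le C\sqrt{KT}$, and then $\theta\le\sqrt{2(K-1)T}+2K+C(KT)^{1/3}$. Proposition 4 now gives (5).

**Proof of (6).** Write $\Lambda=\Lambda_T\ge2$. Suppose that
$$N\ge C_0+\sqrt\Lambda+\log\log(T+2),$$
where $C_0\ge35$ is a sufficiently large universal constant. Then $\theta\le9N$ and $A\le\log(9^3N^5)$. By (12), every shock with $n\ge N/2$ satisfies $r_{t,j}^2\ge N^{1/4}V_{t-1,j}$.

Such a shock multiplies the quadratic variation of $j=j_n$ by at least $N^{1/4}$. The variation is at least $m_j^2$ before the shock and at most $2M_{T,j}^2$ after it. Expert $j$ therefore accounts for at most $4\Lambda_{T,j}/\log N$ of these shocks. Summing over $j$ gives
$$N/2\le4\Lambda/\log N\le8\Lambda/\log\Lambda .$$

Whether or not the supposition on $N$ holds, (11) now yields
$$\theta\le C\big(\Lambda/\log\Lambda+\log\log(T+2)\big).$$
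Proposition 4 and Young's inequality give $Z_T\le C(\theta+\log^3\Lambda)$. This proves (6), since $\log^3\Lambda\le C\Lambda/\log\Lambda$. $\square$

### A.5 Proof of Theorem 6

The first assertion follows from Theorem 2(a) and (5), whose error terms are $o(\sqrt{KT})$ as $T/K\to\infty$.

For the second assertion, put $B=K\log\rho/\log(K\log\rho)$ and $Z^*=Z^*(K,T,\rho)$. If $\rho_T\le\rho$, then $2\le\Lambda_T\le4K\log\rho$, and so $\Lambda_T/\log\Lambda_T\le CB$. The upper bound follows from $Z_T\le T$, (5) and (6).

For $T<K$, the lower bound is (4). Suppose that $T\ge K$, so that $Z^*\ge K-1\ge1$. Proposition 3 then gives $Z^*\ge c\log\log(T+2)$. It remains to prove
$$Z^*\ge c\min\{\sqrt{KT},B\}.\tag{14}$$

If $\rho<2K^2$, then $B\le CK$, and (14) follows from (4).

Otherwise, let $k\ge1$ be the largest integer with $(2K^2k^2)^k\le\rho$. Then $k\le\log\rho$, and maximality gives
$$\log\rho<(k+1)\log\big(2K^2(k+1)^2\big)\le8k\log(K\log\rho).$$
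Thus $kK\ge B/8$. Apply Theorem 2(b) with the horizon $\min\{T,k^2K\}$, and use zero excess losses afterwards. The resulting sequence has $\rho_T\le\rho$, so
$$Z^*\ge\tfrac12\min\{kK,\sqrt{KT}\}-K-6 .$$
Since $K+6\le8(K-1)\le8Z^*$, this proves (14). $\square$
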